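# A Conditional History Bottleneck of Any Weight Below One Suffices for Adaptation in Hidden-Parameter MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in simulation loses access to the simulator's privileged state when it is deployed. The Historical Information Bottleneck replaces that state by a code of the last $k$ steps, chosen to maximize information about the privileged state minus $\alpha$ times information about the history. Its existing analysis requires accurate reconstruction of the privileged posterior, which a bottleneck of fixed weight need not provide. We prove that such reconstruction is unnecessary.

We study finite MDPs with a hidden parameter. The objective is conditioned on the current observed state, each code is held for $L$ steps, and the encoder is optimal for the data distribution that the agent itself generates. Suppose the parameter is static with entropy $\mathcal H_0$, and episodes last at least $k$ steps. Then, for every $\alpha\in(0,1)$ and every history-dependent $L$-step policy, an explicit time-dependent Markov controller driven by the code reproduces that policy's state–action marginals within $10L\sqrt{\mathcal H_0/((1-\alpha)k)}$ in expected total variation. No identifiability or mixing is assumed. With observed rewards and bounded bias span, sampling a parameter from the code and following its teacher also gives a vanishing gap as $L$ and $k/L$ grow.

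Self-consistent agents of both kinds always exist. The rate in $\mathcal H_0/k$ of the first bound is optimal for fixed $\alpha$ and $L$, and the threshold $\alpha=1$ is exact. Without the conditioning, the gap can stay constant for every $k$.

## 1 Introduction

A simulator knows the friction, payload and motor strength of a robot. The deployed robot must infer what it needs about them from its own motion. He et al. [1] treat this knowledge gap as an information bottleneck (IB) problem. Their method, HIB, encodes a fixed-length history $H$ into a code $Z$ by maximizing

$$I(Z;S)-\alpha I(Z;H), \tag{1}$$

where $S$ is the privileged state. The encoder is trained while the agent acts on its output.

Does optimizing (1) bridge the gap? The value bound in [1] does not involve $\alpha$. It is small only if the modeled posterior of $S$ is close to the true one and the history nearly determines the teacher's values. The compression term works against the first condition, and the second excludes tasks in which the agent must explore. There is also a feedback problem. An encoder may discard weak evidence, the agent may therefore never probe further, and the evidence may remain weak forever.

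We show that these obstacles can be overcome without sending $\alpha$ to zero. A bottleneck of weight below one may discard noisy evidence, but it must keep any function of $S$ that the history determines accurately. The law of the agent's own next trajectory is always such a function, on average, once the history is long. The code therefore predicts the consequences of the agent's behavior, even when it says little else about $S$. A suitable controller turns this into adaptation.

Our results concern finite hidden-parameter MDPs, a version of (1) conditioned on the observed state, and codes held for rounds of $L$ steps.

1. **Universality.** For every $\alpha\in(0,1)$, a Markov controller driven by the code can simulate any history-dependent $L$-step policy. For a static parameter and an exact optimizer, a window of $O(L^2\mathcal H_0/((1-\alpha)\epsilon^2))$ steps gives error $\epsilon$ in episodes at least that long, whatever the numbers of states and actions (Theorem 3).
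2. **Adaptation from teachers alone.** With observed rewards and bounded bias span, it suffices to sample a privileged state from the code and follow its teacher (Theorem 4). For these two controllers, the bounds hold at every self-consistent solution, and such solutions exist (Theorem 5).
3. **Limits.** The rate in $\mathcal H_0/k$ in Theorem 3 is optimal. The factor $1/(1-\alpha)$ is optimal up to a logarithm when the parameter may change between rounds. The unconditional objective (1) can fail at every window length (Theorem 6).

## 2 Related Work

**Sim-to-Real Transfer.** RMA [2] regresses a teacher's latent vector on a history window and updates the estimate more slowly than it acts. Chen et al. [3] bound the gap of an optimal full-history policy under domain randomization. Cai et al. [4] give learning guarantees with privileged information under deterministic-filter or observability conditions. Approximate information states [5] bound the value loss by the representation's prediction errors, which are hypotheses of the bound. Here the prediction error is derived from optimality in the IB objective.

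**Information Bottleneck for RL.** The objective is due to Tishby et al. [6]. Its Gaussian solution is given in [7], and its behavior for nearly deterministic targets is studied in [8]. The closest static result is that of Wu and Fischer [9], who express its second-order optimality condition through conditional maximal correlation; see also [10]. The exact case of our Theorem 1 is a reformulation of that condition, and we do not claim it as new. Arumugam and Van Roy [11] compress the environment to be learned while retaining the full posterior, and their regret bound has an additive distortion term. We know of no earlier guarantee of vanishing gap for control from an IB code of fixed weight.

**Posterior Sampling and Short Histories.** Our proofs borrow several ideas: posterior sampling for RL [12], entropy-based regret analysis [13, 14], averaging over window lengths [15], Markov policies with matching marginals [16], Hellinger error as the link between estimation and decisions [17], and coverability [18]. The guarantees in [12–14] use the posterior given the entire history. Our agent has only a lossy code of a window whose distribution depends on the encoder.

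## 3 Preliminaries

**Environment.** The sets $\mathcal X$ of local states, $\mathcal A$ of actions and $\Theta$ of privileged states are finite. Each $\theta$ specifies transitions $P_\theta(x'|x,a)$ and rewards $r_\theta(x,a)\in[0,1]$. The agent observes local states, but not $\theta$ or the rewards.

An episode has $T=NL$ steps, divided into $N$ rounds of $L$ steps. The local state carries over between rounds. The privileged state is constant within a round. Its values $\theta_1,\theta_2,\ldots$ form a stationary Markov chain that is unaffected by the agent and independent of the initial local state. Let $\mathcal H_0$ be the entropy of $\theta_1$, and $\mathcal H_1$ the conditional entropy of $\theta_2$ given $\theta_1$, both in nats.

The environment is *static* if $\theta_i\equiv\theta_1$, in which case $\mathcal H_1=0$. It is *resetting* if every round begins and ends in one fixed local state. The teacher is the optimal policy that also sees the privileged state. We write $\mathrm{Gap}$ for its expected reward per step minus that of the agent.

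**Agent.** Fix a window length $k=mL$. At the start of round $i$, the window $H_i$ consists of the current local state $X_i$ and the states and actions of the last $\min(m,i-1)$ rounds. An encoder draws a finite-valued code $Z_i\sim q(\cdot|H_i)$. A *head* maps $(X_i,Z_i)$ to a Markov controller $\pi=(\pi_j(a|x))_{0\le j<L}$, which runs for that round. The same encoder and head serve all rounds.

The agent's *training law* is the law of

$$(S,X,H,Z)=(\theta_\iota,X_\iota,H_\iota,Z_\iota),$$

where $\iota$ is an independent, uniformly chosen round. Expectations refer to this law unless stated otherwise. Put $C=(X,Z)$. Let $\pi^C$ be the selected controller and $p_C$ the conditional law of $S$ given $C$.

**Definition 1 (Consistent agent).** For $\alpha\in(0,1)$, let

$$\Phi(Z)=I(Z;S\mid X)-\alpha I(Z;H\mid X). \tag{2}$$

An encoder is *$\eta$-optimal* for a given law of $(S,H)$ if $\Phi(Z)$ is within $\eta$ of its supremum over all channels from $H$, with that law held fixed. An agent is *$\eta$-consistent* if its encoder is $\eta$-optimal for its own training law.

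Consistency describes single-stage training that has converged. In a resetting environment, (2) equals (1). Comparison with a constant code gives $I(Z;H|X)\le(\mathcal H_0+\eta)/\alpha$, however long the window is.

We write $\mathsf P^\pi_{x,\theta}$ for the law of one round's trajectory under policy $\pi$ from $(x,\theta)$. The Hellinger distance is $D_{\rm H}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. It satisfies $D_{\rm TV}\le D_{\rm H}$ and $D_{\rm H}^2\le D_{\rm KL}$.

## 4 Theoretical Analysis

### 4.1 What a Bottleneck Must Keep

**Theorem 1 (Estimation from the code).** Let $S,H$ be finite random variables, let $X$ be a function of $H$, and let $Z$ come from an $\eta$-optimal encoder. Let $f=f(S,X,Z)$ take values in the unit ball of a Euclidean space of any dimension. Put

$$v=\mathbb E\|f-\mathbb E[f|X,Z]\|^2,\qquad e=\mathbb E\|f-\mathbb E[f|H,Z]\|^2 .$$

Then

$$\sqrt v\le\sqrt{\frac{e}{1-\alpha}}+\frac{\sqrt{8\eta}}{1-\alpha}.$$

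All proofs are in Appendix A. The weight $\alpha$ multiplies the error and adds no floor. We will need both the freedom of $f$ to depend on the code and the absence of any dimension factor in the optimization term.

### 4.2 Prediction in Closed Loop

Define

$$\kappa=L\mathcal H_0\Big(\frac1k+\frac1T\Big)+\mathcal H_1,\qquad
\varepsilon=\sqrt{\frac{2\kappa}{1-\alpha}}+\frac{4\sqrt\eta}{1-\alpha}. \tag{3}$$

The code's forecast of the coming round is

$$\bar{\mathsf P}_C=\sum_\theta p_C(\theta)\,\mathsf P^{\pi^C}_{X,\theta}.$$

**Theorem 2 (The code predicts the agent's future).** Every $\eta$-consistent agent, with any head, satisfies

$$\mathbb E\,D_{\rm H}^2\big(\mathsf P^{\pi^C}_{X,S},\bar{\mathsf P}_C\big)\le\varepsilon^2 .$$

This is a statement about the agent's own behavior, and an agent that never explores can satisfy it. The next section gives heads for which it forces good performance.

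## 5 Methodology

### 5.1 Simulating an Arbitrary Adaptive Policy

Let $\sigma$ be any randomized $L$-step policy with access to the whole history of the current round. It may probe the environment and respond to the results.

The *cloning head* for $\sigma$ takes a start state $x_0$ and the posterior $p=p_C$. It builds a controller $\pi$ and a Markov model $\tilde P$ together. For $j=0,\ldots,L-1$, it performs two steps.

1. Run $\sigma$ from $x_0$ in the kernels $\tilde P_0,\ldots,\tilde P_{j-1}$. Let $\pi_j(\cdot|x)$ be the conditional law of $a_j$ given $x_j=x$.
2. Draw $\theta\sim p$ and run $\pi_0,\ldots,\pi_j$ from $x_0$ in $P_\theta$. Let $\tilde P_j(\cdot|x,a)$ be the conditional law of $x_{j+1}$ given $(x_j,a_j)=(x,a)$.

Conditional laws on null events are arbitrary.

Let $J^\sigma(x,\theta)$ be the expected reward per step of $\sigma$ in one round, and let $J^*(x,\theta)$ be its maximum over policies. The *intrinsic gap* is

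$$\Delta_L=\min_\sigma\max_{\theta,x,x'}\big[J^*(x',\theta)-J^\sigma(x,\theta)\big],$$

where $x,x'$ range over the local states at which a round can begin. It measures how well unrestricted memory can adapt in $L$ steps.

**Theorem 3 (Universality).** For every $\sigma$, every $\eta$-consistent agent with the cloning head for $\sigma$ satisfies

$$\mathbb E\max_{j<L}D_{\rm TV}\Big(\mathsf P^{\pi^C}_{X,S}\big((x_j,a_j)\in\cdot\big),\ \mathsf P^{\sigma}_{X,S}\big((x_j,a_j)\in\cdot\big)\Big)\le5\sqrt L\,\varepsilon .$$

If $\sigma$ attains $\Delta_L$, then $\mathrm{Gap}\le\Delta_L+5\sqrt L\,\varepsilon$. If in addition the environment is static, $\eta=0$ and $T\ge k$, then

$$\mathrm{Gap}\le\Delta_L+10L\sqrt{\frac{\mathcal H_0}{(1-\alpha)k}}. \tag{4}$$

The controller has no memory with which to use the outcome of a probe, and the encoder's objective contains no reward. The agent nevertheless behaves, in its marginals, as though it had probed and responded as $\sigma$ would. The reason is that the controller visits the same state–action pairs as $\sigma$ does in the model. Theorem 2 then makes the model accurate at exactly those pairs.

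### 5.2 Sampling the Privileged State

Theorem 2 of [1] analyzes acting on a sampled privileged state. We next treat a head of that kind, which needs only teachers.

Assume that rewards are observed, meaning that $r_\theta=r$ does not depend on $\theta$. Assume also that each $\theta$ has a solution of

$$g_\theta+b_\theta(x)=\max_a\big[r(x,a)+(P_\theta b_\theta)(x,a)\big],\qquad \max b_\theta-\min b_\theta\le B. \tag{5}$$

This holds, for example, for communicating MDPs of diameter at most $B$. Let $\pi^*_\theta$ select a maximizing action.

The *sampling head* draws $\hat S\sim p_{X,Z}$ and follows $\pi^*_{\hat S}$ for one round. Formally, $\hat S$ is appended to the code. This changes neither $\Phi$ nor the posterior.

Let $\mu^{\hat\theta}_{x_0,\theta}$ be the law of a uniformly chosen state–action pair in a round of $\pi^*_{\hat\theta}$ from $(x_0,\theta)$. Define

$$\Gamma=\max_{x_0,\theta}\sum_{x,a}\max_{\hat\theta}\mu^{\hat\theta}_{x_0,\theta}(x,a)\ \le\ |\mathcal X||\mathcal A|.$$

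**Theorem 4 (Adaptation from teachers).** Under these assumptions, every $\eta$-consistent agent with the sampling head satisfies

$$\mathrm{Gap}\le\frac{2B}{L}+2B\sqrt{\Gamma+1}\,\varepsilon .$$

The first term can be omitted in a resetting environment.

In a static environment with $\eta=0$, the gap is therefore at most $\epsilon$ when

$$L\ge\frac{4B}\epsilon,\qquad T\ge k\ge\frac{64B^2(\Gamma+1)L\mathcal H_0}{(1-\alpha)\epsilon^2}.$$

### 5.3 Existence of Consistent Agents

**Theorem 5 (Existence).** For either head, a $0$-consistent agent exists. In the static case, one can choose the training distribution on $\Theta$ and a $0$-consistent agent so that the gap at every $\theta\in\Theta$ is at most the average gap.

For that choice, the gap bounds above hold at each parameter separately, with $\mathcal H_0$ replaced by $\log|\Theta|$. They consequently hold under every test distribution on $\Theta$.

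No fixed point is needed if the encoder and head may depend on the round. One can fit round 1, generate the windows for round 2, fit round 2, and continue. Theorems 2–4 apply to this procedure by appending the round index to both $X$ and $H$ in their proofs.

## 6 Lower Bounds

We now test each ingredient of the guarantee. The following statements hold for every head.

**Theorem 6 (Limits of the bottleneck).** There is an absolute constant $c>0$ such that the following hold for every $\alpha\in(0,1)$.

**(a) Window length.** For all odd $L\ge3$, all odd $d$, and all $k=T$ divisible by $L$, there is a static resetting environment with $\mathcal H_0=d\log2$ in which every $0$-consistent agent has

$$\mathrm{Gap}\ge\Delta_L+c\min\Big\{1,\sqrt{\alpha L\mathcal H_0/k}\Big\}.$$

**(b) Weight.** There is a resetting environment with $L=3$, $\Delta_L=0$, $\mathcal H_0=\log2$ and

$$\mathcal H_1\le\frac{1-\alpha}2\Big(1+\log\frac{2}{1-\alpha}\Big)$$

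in which every $0$-consistent agent has $\mathrm{Gap}=1/6$, for all $k$ and $T$.

**(c) Conditioning.** There is a static environment with $L=3$ and $\Delta_L=0$ in which every agent whose encoder maximizes (1) under its own training law has $\mathrm{Gap}=1/6$, for all $k$ and $T$.

Part (a) matches (4) for fixed $\alpha$ and $L$. Letting $k,T\to\infty$ in (b) shows that the factor $1/(1-\alpha)$ multiplying $\kappa$ can be improved by at most a logarithm. For $\alpha\ge1$, a constant code is optimal by data processing. It has gap $1/6$ in the environment of (c), so the threshold is exact.

The construction for (a) also separates prediction from reconstruction. Take $L=3$, $k=3d^2$ and $d\to\infty$. Then $\varepsilon\to0$, although the optimal code is independent of the history. The worst-case posterior modeling error used in [1] tends to $1$ (Appendix A.7).

## 7 Conclusion and Limitation

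In finite hidden-parameter MDPs, a conditional history bottleneck of any weight below one supports adaptation in closed loop, provided that codes are held for a round and the head is suitably chosen. For a static parameter and an exact optimizer, the weight enters our bounds only by replacing $k$ and $T$ with $(1-\alpha)k$ and $(1-\alpha)T$.

The analysis concerns the population objective and two prescribed heads. It does not cover the cosine surrogate used in [1], heads trained by arbitrary RL, or the convergence of gradient descent. The deployed dynamics must belong to the simulator family, and the bounds are useful only when the privileged state changes slowly. A factor $\sqrt L$ separates Theorems 3 and 6(a).

## Appendix A: Theorems and Proofs

### A.1 Two Facts about Hellinger Distance

Variants of both facts appear in [17]. We include proofs.

**Lemma A.** For joint laws $P,Q$ of $(Y,Y')$ and any versions of their conditional laws,

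$$\sum_yQ(y)D_{\rm H}^2\big(P(\cdot|y),Q(\cdot|y)\big)\le4D_{\rm H}^2(P,Q).$$

*Proof.* Put $R(y,y')=Q(y)P(y'|y)$. The left side is $D_{\rm H}^2(R,Q)$. Also, $D_{\rm H}(R,P)=D_{\rm H}(Q_Y,P_Y)\le D_{\rm H}(P,Q)$. Apply the triangle inequality. ∎

**Lemma B.** Let $\mathsf P,\mathsf Q$ be the trajectory laws of one history-dependent policy, from the same start, in kernels $(P_j)$ and $(Q_j)$. Put $h_j=D_{\rm H}^2\big(P_j(\cdot|x_j,a_j),Q_j(\cdot|x_j,a_j)\big)$. Then

$$D_{\rm TV}(\mathsf P,\mathsf Q)\le2\Big(\mathbb E_{\mathsf Q}\sum_{j<L}h_j\Big)^{1/2}.$$

*Proof.* Work under $\mathsf Q$. Let $\xi_j$ be $\sqrt{P_j/Q_j}$ evaluated at transition $j$, and let $R_j=\prod_{u<j}\xi_u$. Write $\mathbb E_j$ for expectation given the trajectory through $a_j$. Then $\mathbb E_j(1-\xi_j)=h_j/2$ and $\mathbb E_j(1-\xi_j)^2\le h_j$.

If $R_j\le1$, expanding $1-R_{j+1}=(1-R_j)+R_j(1-\xi_j)$ gives

$$\mathbb E_j(1-R_{j+1})_+^2\le(1-R_j)^2+R_jh_j.$$

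If $R_j>1$, then $(1-R_{j+1})_+\le(1-\xi_j)_+$, so the left side is at most $h_j$. Summing gives $\mathbb E(1-R_L)_+^2\le\mathbb E\sum_jh_j$. Finally,

$$D_{\rm TV}(\mathsf P,\mathsf Q)=\mathbb E(1-R_L^2)_+\le2\,\mathbb E(1-R_L)_+,$$

and Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Theorem 1

Assume $v>0$. Put $\hat f=\mathbb E[f|H,Z]$ and $\bar f=\mathbb E[f|C]$. Define $\rho$ by

$$\rho v=v-e=\mathbb E\|\hat f-\bar f\|^2.$$

For $\lambda>0$, let $W=\lambda\hat f+G$, where $G$ is an independent standard Gaussian vector. The pair $(Z,W)$ is the output of a channel from $H$. The chain rule and $\eta$-optimality give

$$I(W;S|C)-\alpha I(W;H|C)\le\eta. \tag{6}$$

Using $\mathcal N(\lambda\bar f,\mathrm{Id})$ as a reference law for $W$ given $C$ yields

$$I(W;H|C)\le\lambda^2\rho v/2. \tag{7}$$

Since $\|\hat f\|\le1$, Hoeffding's lemma gives, for every vector $u$,

$$\log\mathbb E\big[\exp\langle u,W-\lambda\bar f\rangle\,\big|\,C\big]\le(1+\lambda^2)\|u\|^2/2.$$

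Apply the Donsker–Varadhan inequality to the law of $W$ given $(S,C)$, and optimize over $u$. This gives

$$I(W;S|C)\ge\frac{\lambda^2v'}{2(1+\lambda^2)},\qquad v'=\mathbb E\big\|\mathbb E[\hat f|S,C]-\bar f\big\|^2. \tag{8}$$

Because $f-\bar f$ is a function of $(S,C)$,

$$\rho v=\mathbb E\langle\hat f-\bar f,f-\bar f\rangle
=\mathbb E\big\langle\mathbb E[\hat f|S,C]-\bar f,f-\bar f\big\rangle\le\sqrt{v'v}.$$

Thus $v'\ge\rho^2v$, and (6)–(8) imply

$$2\eta\ge\rho v\lambda^2\Big(\frac{\rho}{1+\lambda^2}-\alpha\Big).$$

If $\rho>\alpha$, choose $1+\lambda^2=\sqrt{\rho/\alpha}$. The right side becomes $v(\rho-\sqrt{\rho\alpha})^2$, which is at least $v(\rho-\alpha)^2/4$. Hence

$$(1-\alpha)v-e=(\rho-\alpha)v\le\sqrt{8\eta v}.$$

This also holds trivially if $\rho\le\alpha$. The theorem follows because $y^2\le a+by$ implies $y\le\sqrt a+b$ for $a,b\ge0$. ∎

### A.3 Proof of Theorem 2

Apply Theorem 1 to the unit vector $f=\big(\mathsf P^{\pi^C}_{X,S}\big)^{1/2}$, whose coordinates are indexed by trajectories. We first prove $e\le\kappa$.

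Let $\Lambda_i(\vartheta)$ be the product of the transition probabilities $P_\vartheta$ along the trajectory of round $i$. Let $\mathsf p$ denote path probabilities of the privileged chain. Define

$$M_{j,i}=\sum_{\vartheta_j,\ldots,\vartheta_i}\mathsf p(\vartheta_j,\ldots,\vartheta_i)\prod_{u=j}^i\Lambda_u(\vartheta_u),\qquad M_{j,j-1}=1.$$

These quantities are almost surely positive. Define a probability vector and a forecast by

$$w_{j,i}(\vartheta)=\frac1{M_{j,i-1}}\sum_{\vartheta_j,\ldots,\vartheta_{i-1}}\mathsf p(\vartheta_j,\ldots,\vartheta_{i-1},\vartheta)\prod_{u=j}^{i-1}\Lambda_u(\vartheta_u),$$

$$Q_{j,i}=\sum_\vartheta w_{j,i}(\vartheta)\,\mathsf P^{\pi^{C_i}}_{X_i,\vartheta},\qquad C_i=(X_i,Z_i).$$

The vector $w_{j,i}$ need not be the true posterior. It serves only to define an estimator.

Given the past, $Z_i$ and $\theta_i$, round $i$ has law $\mathsf P^{\pi^{C_i}}_{X_i,\theta_i}$. Action probabilities cancel in its likelihood ratio against $Q_{j,i}$. Therefore

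$$K_{j,i}:=\mathbb E\,D_{\rm KL}\big(\mathsf P^{\pi^{C_i}}_{X_i,\theta_i}\,\big\|\,Q_{j,i}\big)=\mathbb E\log\frac{\Lambda_i(\theta_i)M_{j,i-1}}{M_{j,i}}.$$

The sum over $i$ telescopes. Keeping only the true path in $M_{j,j'}$ gives

$$\sum_{i=j}^{j'}K_{j,i}\le-\mathbb E\log\mathsf p(\theta_j,\ldots,\theta_{j'})=\mathcal H_0+(j'-j)\mathcal H_1. \tag{9}$$

Fix a lag $n\in\{0,\ldots,m\}$. By stationarity, $Q_{\max(1,i-n),i}$ is a function of $(H_i,Z_i)$ that does not otherwise depend on $i$. Its square root is thus an estimator of $f$ from $(H,Z)$. Using $D_{\rm H}^2\le D_{\rm KL}$ and averaging over $n$,

$$e\le\frac1{N(m+1)}\sum_{n=0}^m\sum_{i=1}^NK_{\max(1,i-n),i}.$$

Group the terms by $i-n$. There are $N+m$ groups, each of the form (9), and their sizes sum to $N(m+1)$. Hence

$$e\le\frac{N+m}{N(m+1)}\mathcal H_0+\mathcal H_1\le\kappa.$$

Let $S'$ be a conditionally independent copy of $S$ given $C$. Convexity of $D_{\rm H}^2$ gives

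$$\mathbb E\,D_{\rm H}^2\big(\mathsf P^{\pi^C}_{X,S},\bar{\mathsf P}_C\big)\le\mathbb E\|f(S,C)-f(S',C)\|^2=2v.$$

Theorem 1 gives $\sqrt{2v}\le\varepsilon$. ∎

### A.4 Proof of Theorem 3

Fix $C=(x_0,z)$ and suppress it from the notation. Let $\tilde{\mathsf P}$ be the trajectory law of $\sigma$ in the model $\tilde P$.

For every $j$, the triple $(x_j,a_j,x_{j+1})$ has the same law under $\tilde{\mathsf P}$ and $\bar{\mathsf P}$. This follows by induction from the common start $x_0$. By the two steps of the construction, under both laws $a_j$ given $x_j$ has law $\pi_j$, and $x_{j+1}$ given $(x_j,a_j)$ has law $\tilde P_j$.

Fix $\theta$ and put $\delta_\theta=D_{\rm H}(\mathsf P^\pi_\theta,\bar{\mathsf P})$. Apply Lemma A to the laws of the $j$th triple under $\mathsf P^\pi_\theta$ and $\bar{\mathsf P}$. Data processing and the equality of marginals give

$$\mathbb E_{\tilde{\mathsf P}}\,D_{\rm H}^2\big(P_\theta(\cdot|x_j,a_j),\tilde P_j(\cdot|x_j,a_j)\big)\le4\delta_\theta^2 .$$

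Lemma B now yields $D_{\rm TV}(\mathsf P^\sigma_\theta,\tilde{\mathsf P})\le4\sqrt L\,\delta_\theta$. Also, $D_{\rm TV}(\mathsf P^\pi_\theta,\bar{\mathsf P})\le\delta_\theta$.

The laws of $(x_j,a_j)$ under $\mathsf P^\pi_\theta$ and $\mathsf P^\sigma_\theta$ are therefore within $5\sqrt L\,\delta_\theta$, for every $j$. Averaging over $(S,C)$ and applying Theorem 2 proves the first claim.

It follows that the agent earns at least $\mathbb EJ^\sigma(X,S)-5\sqrt L\,\varepsilon$ per step. The teacher earns at most $\mathbb E\max_{x'}J^*(x',S)$, because the law of the privileged chain does not depend on the policy. This proves the gap bound.

Under the conditions of (4), $\varepsilon\le2\sqrt{L\mathcal H_0/((1-\alpha)k)}$, which gives the last claim. ∎

### A.5 Proof of Theorem 4

Fix $(X,Z)=(x_0,z)$, before the sample is appended. Then $\theta=S$ and $\hat\theta=\hat S$ are independent with the same law $p$. Put

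$$\bar{\mathsf P}^{\hat\theta}=\sum_\theta p(\theta)\mathsf P^{\pi^*_{\hat\theta}}_{x_0,\theta},\qquad
\delta^2=\mathbb E_{\theta,\hat\theta}\,D_{\rm H}^2\big(\mathsf P^{\pi^*_{\hat\theta}}_{x_0,\theta},\bar{\mathsf P}^{\hat\theta}\big).$$

By Theorem 2, the average of $\delta^2$ over $(X,Z)$ is at most $\varepsilon^2$.

Write $y=(x,a)$. Let $\mu_{\hat\theta}(y)\tilde P_{\hat\theta}(x'|y)$ be the law of a uniformly chosen transition under $\bar{\mathsf P}^{\hat\theta}$. Since $\mu_{\hat\theta}=\sum_\theta p(\theta)\mu^{\hat\theta}_{x_0,\theta}$, we have $\sum_y\max_{\hat\theta}\mu_{\hat\theta}(y)\le\Gamma$.

Sum (5) for $\hat\theta$ along the round, and take expectations under $\bar{\mathsf P}^{\hat\theta}$. This gives

$$g_{\hat\theta}-\sum_y\mu_{\hat\theta}(y)r(y)
=\frac{\mathbb E\,b_{\hat\theta}(x_L)-b_{\hat\theta}(x_0)}L+\sum_y\mu_{\hat\theta}(y)\big((P_{\hat\theta}-\tilde P_{\hat\theta})b_{\hat\theta}\big)(y). \tag{10}$$

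To bound the last term, define

$$u(y)=\mathbb E_\theta\sqrt{P_\theta(\cdot|y)},\qquad w(y)=\mathbb E_\theta\big\|\sqrt{P_\theta(\cdot|y)}-u(y)\big\|^2,$$

$$A_1=\sum_y\mathbb E_{\hat\theta}[\mu_{\hat\theta}(y)]\,w(y),\qquad
A_2=\mathbb E_{\hat\theta}\sum_y\mu_{\hat\theta}(y)\Big\|u(y)-\sqrt{\tilde P_{\hat\theta}(\cdot|y)}\Big\|^2 .$$

Independence, Lemma A and data processing give

$$A_1+A_2=\mathbb E_{\theta,\hat\theta}\sum_y\mu_{\hat\theta}(y)D_{\rm H}^2\big(P_\theta(\cdot|y),\tilde P_{\hat\theta}(\cdot|y)\big)\le4\delta^2.$$

Since $\hat\theta$ also has law $p$, the triangle inequality through $u(y)$ and Cauchy–Schwarz yield

$$\begin{aligned}
\mathbb E_{\hat\theta}\sum_y\mu_{\hat\theta}(y)D_{\rm H}\big(P_{\hat\theta}(\cdot|y),\tilde P_{\hat\theta}(\cdot|y)\big)
&\le\sum_y\sqrt{\mathbb E_{\hat\theta}[\mu_{\hat\theta}(y)^2]\,w(y)}+\sqrt{A_2}\\
&\le\sqrt{\Gamma A_1}+\sqrt{A_2}\ \le\ 2\sqrt{\Gamma+1}\,\delta .
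\end{aligned}$$

For a function $b$ of span at most $B$, we have $|(P-Q)b|\le B\,D_{\rm H}(P,Q)$. Average (10) and use $\mathbb Eg_{\hat S}=\mathbb Eg_S$. The agent's reward per step is then at least

$$\mathbb Eg_S-B/L-2B\sqrt{\Gamma+1}\,\varepsilon.$$

Summing (5) as an inequality shows that the teacher earns at most $\mathbb Eg_S+B/L$. Both $B/L$ terms come from $b(x_L)-b(x_0)$, which vanishes in a resetting environment. ∎

### A.6 Proof of Theorem 5

Let $\mathcal W$ be the finite set of windows, and fix a law $Q$ of $(S,H)$. Given $X=x$, the objective is a constant plus the expectation of a continuous function of the posterior of $H$ given $(x,Z)$. The only constraint on these posteriors is their mean. By Carathéodory's theorem, $|\mathcal W|+1$ codewords attain the supremum over all channels.

A *configuration* consists of an encoder on this alphabet and a distribution $p_{x,z}$ on $\Theta$ for each $(x,z)$. For the cloning head, it also includes a pair $(\pi,\tilde P)$ for each $(x,z)$. Configurations form a compact set. Call one *admissible for $Q$* if its encoder is optimal, each $p_{x,z}$ is a version of the posterior, and the head follows its defining rule.

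Every $Q$ has an admissible configuration. Admissibility is a closed condition jointly in $Q$ and the configuration. Indeed, $\Phi$ is continuous on finite alphabets, and the other conditions are polynomial equations once denominators are cleared.

The *behavior* $\phi(h,\omega)$ of a configuration is the product of the controller's action probabilities along the round trajectory $\omega$, averaged over the controller drawn from window $h$. It is continuous in the configuration. Let $\mathcal B$ be the convex hull of all behaviors, a compact set in finite dimension.

Each $\phi\in\mathcal B$ is realized by drawing a configuration independently in each round. Given the privileged path and initial state, an episode then has probability $\prod_i\phi(h_i,\omega_i)\Lambda_i(\theta_i)$. The resulting law $Q(\phi)$ of $(S,H)$ is therefore continuous in $\phi$.

Map $\phi$ to the convex hull of the behaviors admissible for $Q(\phi)$. This correspondence has nonempty convex values. Its graph is closed, by compactness and Carathéodory's theorem. Kakutani's theorem gives a finite convex combination $\phi=\sum_ut_u\phi_u$, where each $\phi_u$ comes from a configuration admissible for $Q(\phi)$.

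Let the agent draw $u$ with probability $t_u$ in each round and use $(u,z)$ as its code. Its law of $(S,H)$ is $Q(\phi)$. Since $u$ is independent of $(S,H)$, its objective is an average of optimal values. The posterior given $(x,u,z)$ is the one in configuration $u$. The agent is thus $0$-consistent and has the required head.

For the static claim, include the prior $\nu$ in the fixed point. Map it to the set of distributions maximizing $\sum_\theta\nu'(\theta)\,\mathrm{Gap}_\theta(\phi)$, where $\mathrm{Gap}_\theta$ is the gap at parameter $\theta$. The same hypotheses hold. At a fixed point, the average gap equals the maximum gap. ∎

### A.7 Proof of Theorem 6

All three constructions use the following form, with $L=2l+1$. The local state includes the phase within the round, and transitions ignore actions. Phase $0$ is blank. Phases $1,\ldots,l$ display signals about $\theta$. Phases $l+1,\ldots,2l$ are blank and pay reward $1$ for a winning guess. Other phases pay nothing.

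The teacher always wins. During a paid phase, the agent's Markov controller has access to no signal except through the code.

**(a)** Let $\theta$ be uniform on $\{\pm1\}^d$. Given $\theta$, the signals are independent vectors in $\{\pm1\}^d$ with independent coordinates and mean $\beta\theta$, where $\beta^2=\alpha/(32k)$. A guess $a\in\{\pm1\}^d$ wins if $\langle a,\theta\rangle>0$.

In this part, subscripts on $\theta$ denote coordinates. Let $Y_c$ collect all $n\le k$ signals of coordinate $c$ in the episode. With $\gamma=\operatorname{artanh}\beta\le2\beta$,

$$\psi(Y_c):=\mathbb E[\theta_c|Y_c]=\tanh\Big(\gamma\sum_tY_{c,t}\Big).$$

Changing one signal changes $\psi$ by at most $2\gamma$. By symmetry, $\mathbb E[\psi|\theta_c]=\zeta\theta_c$ for some $\zeta$. The two conditional laws of $Y_c$ have KL divergence $2n\beta\gamma$, so Pinsker's inequality gives $\zeta^2\le n\gamma^2$. The bounded-differences estimate for moment generating functions now gives

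$$\mathbb E\exp(u\psi)\le\exp(u^2n\gamma^2/2)\cosh(u\zeta)\le\exp(u^2n\gamma^2).$$

Let $U-Y_c-\theta_c$ be any Markov chain. The bound $D_{\rm KL}\le\chi^2$, followed by Donsker–Varadhan, gives

$$I(U;\theta_c)\le\mathbb E\big(\mathbb E[\psi|U]\big)^2\le4n\gamma^2I(U;Y_c)\le\frac\alpha2I(U;Y_c).$$

The window is generated from $Y=(Y_c)_c$ and independent randomness. Hence $Z-H-Y-\theta$ is a Markov chain. Independence across coordinates gives the usual tensorization:

$$I(Z;\theta)\le\sum_cI(Z,Y_{<c};\theta_c)\le\frac\alpha2\sum_cI(Z,Y_{<c};Y_c)=\frac\alpha2I(Z;Y)\le\frac\alpha2I(Z;H).$$

Thus $\Phi(Z)\le-\frac\alpha2I(Z;H)$. Every optimal code is independent of $H$, and therefore of $\theta$. The agent wins with probability $1/2$.

For comparison, let $\sigma$ guess the coordinatewise majority of the current round's signals. We use the following fact. For odd $n$, the majority of $n$ independent signs of mean $t\ge0$ has mean at least $c_0\min(1,t\sqrt n)$. Indeed, the derivative of that mean in $t$ is

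$$n\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-t^2)^{(n-1)/2},$$

which is at least $c_0\sqrt n$ for $t\le1/\sqrt n$.

Apply this fact to the $l$ signals, discarding one if $l$ is even, and then to the $d$ coordinates. For every $\theta$, the policy $\sigma$ wins with probability at least $1/2+c_1\min(1,\beta\sqrt{ld})$. At least a third of all steps are paid, and $\beta^2ld\ge\alpha L\mathcal H_0/(96k)$. This proves (a).

For the remark in Section 6, take $L=3$ and $k=3d^2$. A last-round window with all signals equal to $+1$ has a product posterior with coordinate means $\tanh((d^2-1)\gamma)\to1$. Its total variation distance from the code's uniform posterior tends to $1$.

**(b)** Let $\theta_i$ be a uniform sign that flips between rounds with probability $(1-\alpha)/2$. The single signal equals $\theta_i$, and a guess wins if it equals $\theta_i$. Then $\Delta_3=0$. The bound on $\mathcal H_1$ follows because the binary entropy at $t$ is at most $t(1+\log(1/t))$.

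Extend the stationary chain back to $\theta_0$, and put $S^-=\theta_{\iota-1}$. Then $Z-S^--S$ is a Markov chain. A binary symmetric channel with flip probability $t$ contracts mutual information by $(1-2t)^2$ [19]. Hence

$$I(Z;S)\le\alpha^2I(Z;S^-)\le\alpha^2I(Z;H).$$

Since $\alpha^2<\alpha$, every optimal code is independent of $H$, and therefore of $S$. The agent wins half of the paid steps, so its gap is $1/6$.

**(c)** Let $\theta$ be static and uniform on $\{\pm1\}^d$, where $\log(2d)>1+2/\alpha$. The local state also contains an index $c$, drawn uniformly at the start of the episode and never changed. The single signal is the coordinate $\theta_c$, and a guess wins if it equals $\theta_c$. Again $\Delta_3=0$.

Put $V=(c,\theta_c)$, so that $Z-H-V-\theta$ is a Markov chain. Let $u=1/(2d)$, and let $(p_v)$ be the law of $V$ given $Z=z$. The posterior of $\theta$ has density $1+\sum_c(p_{c,+}-p_{c,-})\theta_c$ with respect to the uniform law. Its KL divergence from that law is at most

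$$\sum_c(p_{c,+}-p_{c,-})^2\le2\sum_v(p_v-u)^2.$$

For $p\in[0,1]$, Taylor's formula gives

$$p\log\frac pu-p+u=(p-u)^2\int_0^1\frac{1-t}{u+t(p-u)}\,dt\ge(p-u)^2\big(\log(2d)-1\big).$$

The inequality holds because the integral decreases in $p$, and at $p=1$ it is at least $\log(1/u)-1$. Summing over $v$ and averaging over $z$ yields

$$I(Z;\theta)\le\frac{2}{\log(2d)-1}I(Z;V)\le\frac{2}{\log(2d)-1}I(Z;H).$$

The coefficient is smaller than $\alpha$. Every maximizer of (1) is therefore independent of $H$, and hence of $V$. Since $\theta_c$ is independent of $c$, the agent wins half of the paid steps, and its gap is $1/6$. ∎
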